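\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\mf}{\mathbf}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\hh}{\mathsf{H}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{When is Port-Hamiltonian Distributed Optimization Parameter-free? Exact Conditions for the\\ Mixed Implicit Discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Mixed Implicit Discretization (MID) is a port-Hamiltonian method for consensus optimization, designed to converge for any step size. Its known stability theorem requires a linear matrix inequality to be checked for each network and step size, and a guarantee for all step sizes is available only on regular graphs. We determine exactly when the method is parameter-free. MID converges for every step size, on every connected graph and for all costs with condition number $\kappa$, if and only if $\kappa\le 17+12\sqrt2\approx33.97$, and the convergence is then exponential. We also find the exact threshold under any bound on the ratio of the largest to the smallest degree. The restriction on $\kappa$ disappears when each agent divides the step size by its own degree, and no other rule based on the degree has this property.
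\end{abstract}

\section{Introduction}
In consensus optimization, the agents of a network minimize a sum of private costs by communicating with their neighbors. Most algorithms for this task are stable only for step sizes below a bound that depends on the whole network and on all the costs. No single agent has this information, which makes methods that converge for any step size attractive. We first recall the continuous-time background, then the known ways of avoiding step size constraints, and finally the method studied here.

In continuous time, proportional-integral dynamics solve the problem on any connected undirected graph \cite{gharesifard}, a fact that can be explained through passivity \cite{hatanaka}. Explicit discrete time algorithms, such as gradient tracking \cite{nedic} and the Wang--Elia iteration \cite{bin}, need a small step size. One remedy is to adapt the step size online \cite{kuruzov,chen}. Another is to solve a local implicit equation, as in decentralized ADMM, which converges linearly for every penalty parameter \cite{shi,makhdoumi}.

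Aldana-L\'opez, Macchelli, Notarstefano, Arag\"u\'es and Sag\"u\'es \cite{mid} follow the implicit route. They write the proportional-integral dynamics as a port-Hamiltonian system and introduce its Mixed Implicit Discretization (MID), which uses one broadcast and one local equation per iteration. Their main result \cite[Theorem 2]{mid} gives asymptotic stability when a Linear Matrix Inequality (LMI) is feasible. This LMI involves the graph, the step size $\tau$ and the constants of the costs. With $\mf D,\mf A$ the degree and adjacency matrices and $\mu$ the strong convexity constant, they deduce stability if $\mf D^2-\mf A^2\succeq\mf 0$ or if $\tau<\mu/\|\mf D^2-\mf A^2\|$. The first condition holds only on regular graphs (Remark \ref{rem:compare}), yet their experiments on a random graph converge for $\tau$ up to $1000$. To our knowledge, these are still the best guarantees for MID, and it was not known whether the method can diverge.

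This work makes three contributions. First, we replace the LMI by a scalar inequality, which gives exponential convergence and allows each agent its own step size. Second, we show that it yields the exact range of condition numbers for which the unmodified method is parameter-free. Third, we prove that step sizes inversely proportional to the degrees work for all graphs and condition numbers, and that no other degree-based rule does. Our results concern stability, and we make no claim about speed relative to other algorithms.

Section \ref{sec:problem} states the problem and recalls MID. Section \ref{sec:main} presents the results, Section \ref{sec:examples} illustrates them, and Section \ref{sec:conclusions} concludes. The appendices contain the proofs.

\textbf{Notation:} Norms are Euclidean or induced Euclidean, $\mf 1$ is the vector of ones, and $\ii$ is the imaginary unit. A bar denotes complex conjugation and $\hh$ the conjugate transpose. For a square matrix, $\im\mf X=(\mf X-\mf X^\hh)/(2\ii)$. If $\mf x=\mf x[k]$ is a term of a sequence, then $\mf x^+=\mf x[k+1]$, $\hat{\mf x}=(\mf x^++\mf x)/2$ and $\tilde{\mf x}=\mf x^+-\mf x$. An $N\times N$ matrix acts on stacked vectors in $\mathbb R^{Nm}$ through its Kronecker product with $\mf I_m$, which we leave implicit.

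\section{Problem statement and preliminaries}\label{sec:problem}
\subsection{Problem statement}
A network of $N\ge2$ agents seeks
\[
\theta^*=\arg\min_{\theta\in\mathbb R^m}\sum_{i=1}^Nf_i(\theta),
\]
where only agent $i$ knows $f_i$. We keep the assumption of \cite{mid}.

\begin{assumption}\label{as:f}
Each $f_i:\mathbb R^m\to\mathbb R$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, with $0<\mu\le L$.
\end{assumption}

The network is a simple, connected, undirected graph $\mathcal G$. Agent $i$ has neighbor set $\mathcal N_i$ and degree $d_i$. The smallest and largest degrees are $\delta$ and $\Delta$, and $\mf L=\mf D-\mf A$ is the Laplacian. Recall that $\mf D\pm\mf A\succeq\mf 0$. We write $f(\mf q)=\sum_if_i(\mf q_i)$.

\subsection{The MID method}
Agent $i$ holds $\mf q_i,\mf p_i\in\mathbb R^m$ and a step size $\tau_i>0$, and it solves
\begin{equation}\label{eq:mid}
\begin{aligned}
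\frac{\mf q_i^+-\mf q_i}{\tau_i}&=-\sum_{j\in\mathcal N_i}(\mf q_i^+-\mf q_j+\mf p_i^+-\mf p_j)-\nabla f_i\Big(\frac{\mf q_i^++\mf q_i}2\Big),\\
\frac{\mf p_i^+-\mf p_i}{\tau_i}&=\sum_{j\in\mathcal N_i}(\mf q_i^+-\mf q_j).
\end{aligned}
\end{equation}
The algorithm of \cite{mid} is the case of a \emph{common step size} $\tau_i=\tau$. As there, the update is well defined. Eliminating $\mf p_i^+$ prescribes the value of $(\tau_i^{-1}+d_i+\tau_id_i^2)\mf q_i^++\nabla f_i(\hat{\mf q}_i)$, which is the gradient of a strongly convex function of $\mf q_i^+$.

A state $\mf x=(\mf q,\mf p)$ is an equilibrium when $\mf L\mf q=\mf 0$ and $\mf L\mf p=-\nabla f(\mf q)$. Thus $\mf q=\mf 1\otimes\theta^*$, while $\mf p$ is determined up to adding the same vector to every $\mf p_i$. Let $\mathcal X^*$ be this affine set of equilibria.

\begin{definition}
MID \emph{converges exponentially} if there are $c>0$ and $\lambda\in(0,1)$ such that every trajectory has a limit $\mf x^*\in\mathcal X^*$ with
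$\|\mf x[k]-\mf x^*\|\le c\lambda^k\dist(\mf x[0],\mathcal X^*)$.
It \emph{diverges} if $\mf q[k]$ is unbounded for almost every initial state.
\end{definition}

For scalar costs $f_i(\theta)=h_i\theta^2/2$ the iteration is linear. It then diverges as soon as it has a complex solution $z^k(\mf q,\mf p)$ with $|z|>1$ and $\mf q\ne\mf 0$, because the initial states with bounded $\mf q[k]$ form a proper subspace.

\section{Parameter-free optimization with MID}\label{sec:main}
\subsection{A stability condition in closed form}
Our results are expressed through the nonincreasing function
\begin{equation}\label{eq:kstar}
\kappa^*(\rho)=\begin{cases}
+\infty,&\rho=1,\\[2pt]
\rho\left(\dfrac{\sqrt\rho+1}{\sqrt\rho-1}\right)^2,&1<\rho\le3+2\sqrt2,\\[10pt]
17+12\sqrt2,&\rho\ge3+2\sqrt2.
\end{cases}
\end{equation}

\begin{theorem}\label{th:main}
Let Assumption \ref{as:f} hold. For arbitrary step sizes $\tau_i>0$, set
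\[
\kappa_\tau=\frac{L\max_i\tau_i}{\mu\min_i\tau_i},\qquad
\rho_\tau=\frac{1+2\max_i\tau_id_i}{1+2\min_i\tau_id_i}.
\]
If $\kappa_\tau\le\kappa^*(\rho_\tau)$, then MID converges exponentially.
\end{theorem}

The proof is in Appendix \ref{ap:main}. As in \cite{lessard}, it treats the algorithm as a linear system in feedback with the gradient. The linear part need not be passive on an irregular graph. We show that its scattering gain is nevertheless at most an explicit constant $C(\rho_\tau)\le\sqrt2$, and conclude by a small-gain argument \cite{zames}.

\subsection{The exact threshold for a common step size}
No value of the function \eqref{eq:kstar} can be increased, as the next result shows. Its proof is in Appendix \ref{ap:sharp}.

\begin{theorem}\label{th:sharp}
Fix $\rho,\kappa\ge1$. Let $\mathcal P$ be the class of problems satisfying Assumption \ref{as:f} with $L/\mu\le\kappa$, on graphs with $\Delta/\delta\le\rho$. The following are equivalent.
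\begin{enumerate}
\item[a)] $\kappa\le\kappa^*(\rho)$.
\item[b)] For every common step size, MID converges exponentially on all of $\mathcal P$.
\item[c)] For some common step size, MID diverges on no problem of $\mathcal P$.
\end{enumerate}
In particular, MID converges for all $\tau>0$, all connected graphs and all costs with $L/\mu\le\kappa$ if and only if $\kappa\le17+12\sqrt2$.
\end{theorem}

Above the threshold the step size must be restricted. The following ranges are proved in Appendix \ref{ap:cor}.

\begin{corollary}\label{cor:bound}
Under Assumption \ref{as:f}, MID with a common step size $\tau$ converges exponentially in each of these cases:
\begin{enumerate}
\item[a)] $\tau(\Delta-\delta)\sqrt{L/\mu}\le2+4\tau\delta$.
\item[b)] $\mu\mf I+\mf L+\tau(\mf D^2-\mf A^2)\succ\mf 0$, which holds if $2\tau^2\Delta(\Delta-\delta)^2<\mu$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:compare}
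Case b) contains Corollaries 2 and 3 of \cite{mid}, and for small $\mu$ it allows step sizes of order $\sqrt\mu$ instead of $\mu$. The condition $\mf D^2-\mf A^2\succeq\mf 0$ used there forces $\mathcal G$ to be regular. Indeed, $\mf 1^\top(\mf D^2-\mf A^2)\mf 1=0$, so the condition gives $\mf 0=(\mf D^2-\mf A^2)\mf 1=\mf L\mf D\mf 1$. Remark \ref{rem:lmi} shows that the criterion behind our results also covers every certificate of the kind used in \cite[Theorem 2]{mid}.
\end{remark}

\subsection{Step sizes that depend on the degree}
Each agent already uses its degree in \eqref{eq:mid}, so a step size of the form $\varphi(d_i)$ needs no further information. Normalization by degrees is familiar from node-based ADMM \cite{makhdoumi}. For MID it is the only such rule that always works.

\begin{theorem}\label{th:rule}
Let $\varphi:\{1,2,\dots\}\to(0,\infty)$ and $\tau_i=\varphi(d_i)$.
\begin{enumerate}
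\item[a)] If $\varphi(d)=\tau/d$ for some $\tau>0$, then MID converges exponentially on every connected graph, for all costs satisfying Assumption \ref{as:f}.
\item[b)] For every other $\varphi$, MID diverges on some connected graph with scalar, strongly convex quadratic costs. If $\varphi$ is constant, the graph can be chosen with $\Delta=3$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{ap:rule}. By part b), no common step size, however small, is safe for all costs on all graphs of maximum degree three.

\section{Numerical examples}\label{sec:examples}
The numbers below come from the formulas of this paper and involve no simulation. Some rounded values of the threshold are:
\[
\begin{array}{c|cccccc}
\rho&1.1&1.5&2&3&4&\ge5.83\\\hline
\kappa^*(\rho)&1938&147&67.9&41.8&36&33.97
\end{array}
\]

Consider the star with four leaves, and let $\mu=1$. The explicit bound of \cite{mid} is $\tau<1/12$. Theorem \ref{th:sharp} allows every $\tau>0$ when $L\le36$, and Theorem \ref{th:main} allows $L\le41.7$ when $\tau=1$.

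Now take $\tau=1$, the cost $100\,\theta^2$ at the center and the cost $\theta^2/2$ at each leaf. By \eqref{eq:quotient} below, the modes that are equal on all leaves are governed by the polynomial
\[
(121z^2-6z-95)\big(\tfrac72z^2-3z+\tfrac92\big)-4(6z-1)^2 .
\]
The product of its roots is $-863/847$, so MID diverges on this five-agent problem. Changing the step size of the center to $1/4$ restores exponential convergence, by Theorem \ref{th:rule}.

\section{Conclusions}\label{sec:conclusions}
With a common step size, MID is parameter-free on all networks exactly up to the condition number $17+12\sqrt2$, and on networks with degree ratio at most $\rho$ exactly up to $\kappa^*(\rho)$. Dividing the step size by the local degree removes the limitation at no cost in communication. The thresholds are exact over classes of problems. For one fixed graph and step size, our conditions are only claimed to be sufficient, and we do not give an explicit value for the rate.

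\appendix
\section{Auxiliary results}
We use two standard facts.

\begin{proposition}[{\cite[Theorem 2.1.12]{nesterov}}]\label{prop:convex}
Let $F$ be $\mu$-strongly convex with $L$-Lipschitz gradient, and let $\mf g=\nabla F(\mf u+\mf v)-\nabla F(\mf u)$. Then
$\|\mf g\|^2+\mu L\|\mf v\|^2\le(\mu+L)\,\mf g^\top\mf v$.
\end{proposition}

\begin{proposition}[Bounded real lemma \cite{gahinet}]\label{prop:brl}
Let $(\mathcal A,\mathcal B,\mathcal C,\mathcal D)$ be a real linear system with $\mathcal A$ Hurwitz and
$\sup_{\nu\in\mathbb R}\|\mathcal C(\ii\nu\mf I-\mathcal A)^{-1}\mathcal B+\mathcal D\|<1$.
Then there are $\mf P\succ\mf 0$ and $\varepsilon>0$ such that, for all $\mf e,\mf a$,
\[
2\mf e^\top\mf P(\mathcal A\mf e+\mathcal B\mf a)\le\|\mf a\|^2-\|\mathcal C\mf e+\mathcal D\mf a\|^2-\varepsilon(\|\mf e\|^2+\|\mf a\|^2).
\]
\end{proposition}

Our main tool is a matrix inequality. For $\rho\ge1$, let
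\[
C(\rho)=\max\Big\{\gamma+\sqrt{1-\gamma^2}\ :\ 0\le\gamma\le\frac{\rho-1}{\rho+1}\Big\}.
\]
Then $C(\rho)=(\rho-1+2\sqrt\rho)/(\rho+1)$ for $\rho\le3+2\sqrt2$, and $C(\rho)=\sqrt2$ otherwise. Substitution gives
\begin{equation}\label{eq:Ck}
\sqrt{\kappa^*(\rho)}=\frac{C(\rho)+1}{C(\rho)-1}\qquad(\rho>1).
\end{equation}

\begin{lemma}\label{le:key}
Let $\mf K=\mf K_1+\ii\mf K_2$ with Hermitian $\mf K_1\succeq\mf 0$ and $\mf K_2\succ\mf 0$. Suppose that $\mf K_1+t\mf K_2$ has condition number at most $\rho$ for some $t>0$. If $\im w>0$, then
\[
\Phi(\mf K):=(\mf K^2+\bar w\mf I)(\mf K^2+w\mf I)^{-1}
\]
satisfies $\|\Phi(\mf K)\|\le C(\rho)$. The inequality is strict if $\rho>1$.
\end{lemma}

The number $\sqrt2$ is known as the spectral constant for numerical ranges in a quarter plane: see \cite{crouzeix} for the lower bound and \cite{putinar} for the upper bound. We need the dependence on $\rho$ and the strict inequality, and the proof below does not use those results.

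\begin{proof}
Let $\Omega$ be the closed first quadrant. Write $-w=\alpha^2$, so that $\pm\alpha\notin\Omega$. If the numerical range of a matrix $\mf X$ lies in $\Omega$, then $\|(\mf X\mp\alpha\mf I)^{-1}\|\le1/\dist(\pm\alpha,\Omega)$. Hence $\Phi(\mf X)=\mf I+(\bar w-w)(\mf X^2+w\mf I)^{-1}$ is defined and uniformly bounded on such matrices. Moreover,
\[
\|(\mf X^2+w\mf I)\mf v\|^2-\|(\mf X^2+\bar w\mf I)\mf v\|^2=4\im w\;\mf v^\hh\im(\mf X^2)\mf v .
\]
Thus $\|\Phi(\mf X)\|\le1$ if $\im(\mf X^2)\succeq\mf 0$, and in particular if $\mf X$ is normal.

In the first two steps, $\mf e_1,\mf e_2\in\mathbb C^2$ are unit vectors with
\[
|\mf e_1^\hh\mf e_2|=\cos\beta\le\frac{\rho-1}{\rho+1},\qquad\beta\in[0,\pi/2],
\]
and $\mf X(\lambda_1,\lambda_2)=\lambda_1\mf e_1\mf e_1^\hh+\lambda_2\mf e_2\mf e_2^\hh$ for $\lambda_1,\lambda_2\in\Omega$.

\emph{Step 1: $\lambda_1=a$ and $\lambda_2=\ii b$, with $a,b\ge0$ not both zero.} After a change of phases and of orthonormal basis, $\mf e_{1,2}=(1,e^{\pm\ii\beta})^\top/\sqrt2$. Then
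\[
\mf X=\frac12\begin{bmatrix}n&x\\y&n\end{bmatrix},\qquad n=a+\ii b,\quad x=ae^{-\ii\beta}+\ii be^{\ii\beta},\quad y=ae^{\ii\beta}+\ii be^{-\ii\beta}.
\]
We have $|y|^2=|n|^2+2ab\sin2\beta$ and $xy=\bar n^2+\ii\eta$, where $\eta=4ab\cos^2\beta\ge0$. With $\mf Z=\diag(1,\bar n/y)$, this gives
\[
\mf Z\mf X^2\mf Z^{-1}=\frac12\begin{bmatrix}\re n^2&|n|^2\\|n|^2&\re n^2\end{bmatrix}+\frac{\ii\eta}4\begin{bmatrix}1&2n/\bar n\\0&1\end{bmatrix}.
\]
Since $|n/\bar n|=1$, the imaginary part of this matrix is positive semidefinite. Therefore
\[
\|\Phi(\mf X)\|\le\|\mf Z\|\,\|\mf Z^{-1}\|=\frac{|y|}{|n|}\le\sqrt{1+\sin2\beta}=\cos\beta+\sin\beta\le C(\rho).
\]

\emph{Step 2: arbitrary $\lambda_1,\lambda_2\in\Omega$.} Fix unit vectors $\mf u,\mf v$. The function $F(\lambda_1,\lambda_2)=\mf u^\hh\Phi(\mf X(\lambda_1,\lambda_2))\mf v$ is rational, and it is bounded and free of poles on $\Omega^2$. By the Phragm\'en--Lindel\"of principle in each variable, its supremum modulus equals that over $(\partial\Omega)^2$. If both $\lambda_j$ lie on the same axis, then $\mf X$ is normal. Otherwise Step 1 applies, possibly with the indices exchanged. Hence $|F|\le C(\rho)$.

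Suppose now that $\rho>1$, so $C(\rho)>1$, and that $|F|=C(\rho)$ at a point with $\im\lambda_1,\im\lambda_2>0$. Then $\mf X$ is not normal, so one of the $\lambda_j$, say $\lambda_1$, is interior to $\Omega$. By the maximum principle, $F(\cdot,\lambda_2)$ is constant. This is impossible, because $\mf X(0,\lambda_2)$ is normal. Thus $\|\Phi(\mf X)\|<C(\rho)$ at such points.

\emph{Step 3: reduction to dimension two.} It suffices to prove, for each $\mf v\neq\mf 0$, that
\begin{equation}\label{eq:vec}
\|(\mf K^2+\bar w\mf I)\mf v\|^2\le C(\rho)^2\|(\mf K^2+w\mf I)\mf v\|^2,
\end{equation}
strictly if $\rho>1$. If $\mf v$ is an eigenvector, this follows from the normal case. Otherwise let $\mf K'=\mf K_1'+\ii\mf K_2'$ be the compression of $\mf K$ to the plane spanned by $\mf v$ and $\mf K\mf v$. Then $\mf K^2\mf v=\mf K'^2\mf v+\mf n$, with $\mf n$ orthogonal to that plane. Passing from $\mf K'$ to $\mf K$ adds $\|\mf n\|^2$ to both squared norms in \eqref{eq:vec}. As $C(\rho)\ge1$, it is enough to treat $\mf K'$.

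Diagonalizing $\mf K_2'^{-1/2}\mf K_1'\mf K_2'^{-1/2}$ gives $\mf K'=\lambda_1\mf e_1\mf e_1^\hh+\lambda_2\mf e_2\mf e_2^\hh$, with unit vectors $\mf e_j$, $\re\lambda_j\ge0$ and $\im\lambda_j>0$. The matrix $\mf W=\mf K_1'+t\mf K_2'=c_1\mf e_1\mf e_1^\hh+c_2\mf e_2\mf e_2^\hh$ has $c_j>0$. Being a compression, it has condition number at most $\rho$. As in Wielandt's inequality,
\[
\frac{4\rho}{(1+\rho)^2}\le\frac{4\det\mf W}{(\operatorname{tr}\mf W)^2}=\frac{4c_1c_2\,(1-|\mf e_1^\hh\mf e_2|^2)}{(c_1+c_2)^2}\le1-|\mf e_1^\hh\mf e_2|^2 .
\]
Hence $|\mf e_1^\hh\mf e_2|\le(\rho-1)/(\rho+1)$, and Step 2 applies.
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{ap:main}
Let $\mf T=\diag(\tau_i)$ and define
\begin{gather*}
\mf L_\tau=\mf T^{1/2}\mf L\mf T^{1/2},\qquad\mf Q=\tfrac12\mf T^{1/2}(\mf D+\mf A)\mf T^{1/2},\qquad\mf B=\mf Q+\tfrac12\mf I,\\
\boldsymbol\Lambda=\mf B^2+\tfrac34\mf I,\qquad\mf R=\mf L_\tau\mf B+\mf B\mf L_\tau .
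\end{gather*}
These matrices satisfy
\begin{equation}\label{eq:structure}
\mf L_\tau\succeq\mf 0,\qquad\mf B\succ\mf 0,\qquad\mf L_\tau+2\mf B=\mf I+2\mf T\mf D .
\end{equation}
The first lemma adapts the change of variables of \cite[Appendix B]{mid} to unequal step sizes.

\begin{lemma}\label{le:system}
Given a trajectory and $(\mf q^*,\mf p^*)\in\mathcal X^*$, set
\[
\mf y=\mf T^{-1/2}(\mf q-\mf q^*),\quad\mf r=\mf T^{-1/2}(\mf p-\mf p^*)-\mf Q\mf y,\quad\mf g=\mf T^{1/2}(\nabla f(\hat{\mf q})-\nabla f(\mf q^*)).
\]
Then
\begin{equation}\label{eq:system}
\boldsymbol\Lambda\tilde{\mf y}=-\mf R\hat{\mf y}-\mf L_\tau\hat{\mf r}-\mf g,\qquad\tilde{\mf r}=\mf L_\tau\hat{\mf y}.
\end{equation}
One can choose $\mf p^*$ so that $\mf r[k]\in\operatorname{range}\mf L_\tau$ for all $k$. With this choice, $\|(\mf y[0],\mf r[0])\|$ is at most a constant times $\dist(\mf x[0],\mathcal X^*)$.
\end{lemma}

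\begin{proof}
Any sequence satisfies $\mf D\mf v^+-\mf A\mf v=\mf L\hat{\mf v}+\frac12(\mf D+\mf A)\tilde{\mf v}$. With $\mf u=\mf r+\mf Q\mf y$, subtracting the equilibrium equations from \eqref{eq:mid} gives
\[
\tilde{\mf y}=-(\mf L_\tau\hat{\mf y}+\mf Q\tilde{\mf y})-(\mf L_\tau\hat{\mf u}+\mf Q\tilde{\mf u})-\mf g,\qquad\tilde{\mf u}=\mf L_\tau\hat{\mf y}+\mf Q\tilde{\mf y}.
\]
Eliminating $\mf u$ yields \eqref{eq:system}, since $\boldsymbol\Lambda=\mf I+\mf Q+\mf Q^2$ and $\mf R=\mf L_\tau+\mf L_\tau\mf Q+\mf Q\mf L_\tau$. Changing $\mf p^*$ shifts $\mf r$ by an arbitrary element of $\ker\mf L_\tau$. The choice that minimizes $\|\mf r[0]\|$ has the stated properties.
\end{proof}

Next, we pass to scattering variables. Put $\mu'=\mu\min_i\tau_i$, $L'=L\max_i\tau_i$ and
\[
h=\sqrt{\mu'L'},\qquad\chi=\frac{\sqrt{\kappa_\tau}-1}{\sqrt{\kappa_\tau}+1}<1,\qquad\mf a=h\hat{\mf y}-\mf g,\qquad\mf b=h\hat{\mf y}+\mf g .
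\]
Since $2h(1+\chi^2)=(1-\chi^2)(\mu'+L')$, we have, also for complex vectors,
\begin{equation}\label{eq:waves}
\|\mf a\|^2-\chi^2\|\mf b\|^2=(1-\chi^2)\big(\|\mf g\|^2+\mu'L'\|\hat{\mf y}\|^2-(\mu'+L')\re\mf g^\hh\hat{\mf y}\big).
\end{equation}
The function $\mf y\mapsto f(\mf q^*+\mf T^{1/2}\mf y)$ has constants $\mu'$ and $L'$. By Proposition \ref{prop:convex}, trajectories therefore satisfy
\begin{equation}\label{eq:gain}
\|\mf a\|\le\chi\|\mf b\|,
\end{equation}
which is the usual contraction bound for a reflected resolvent \cite{giselsson}. Finally, let
\begin{gather*}
\mf Y(s)=s\boldsymbol\Lambda+\mf R+\frac1s\mf L_\tau^2=\frac1s(\mf L_\tau+s\mf B)^2+\frac{3s}4\mf I,\\
\mf S(s)=(h\mf I-\mf Y(s))(h\mf I+\mf Y(s))^{-1}.
\end{gather*}

\begin{lemma}\label{le:test}
The matrix $\mf S(\ii\nu)$ is defined for all $\nu>0$. If $\chi\|\mf S(\ii\nu)\|<1$ for all $\nu>0$, then MID converges exponentially.
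\end{lemma}

\begin{proof}
Substitute $\mf g=h\hat{\mf y}-\mf a$ in \eqref{eq:system}. In each of the $m$ coordinates, we obtain a linear system
\begin{equation}\label{eq:linear}
\tilde{\mf e}=\mathcal A\hat{\mf e}+\mathcal B\mf a,\qquad\mf b=2h\hat{\mf y}-\mf a,
\end{equation}
with state $\mf e=(\mf y,\mf r)\in\mathbb R^N\times\operatorname{range}\mf L_\tau$. The continuous-time system with the same matrices has transfer function $\mf S$.

We first check that $\mathcal A$ is Hurwitz. A nonzero eigenvalue $s$ of $\mathcal A$ makes $h\mf I+\mf Y(s)$ singular. By taking Rayleigh quotients, each eigenvalue of $\mf L_\tau+s\mf B$ has the form $\alpha+s\beta$ with $\alpha,\beta\ge0$. The eigenvalues of $\mf Y(s)$ are thus of the form $\alpha^2/s+2\alpha\beta+(\beta^2+\frac34)s$. They have nonnegative real part when $\re s\ge0$, so $h\mf I+\mf Y(s)$ is then invertible.

At $s=0$ the equations are $\mf L_\tau\mf y=\mf 0$ and $(\mf R+h\mf I)\mf y+\mf L_\tau\mf r=\mf a$. Applying the orthogonal projection $\boldsymbol\Pi$ onto $\ker\mf L_\tau$ gives $h\mf y=\boldsymbol\Pi\mf a$. If $\mf a=\mf 0$, then $\mf y=\mf 0$ and $\mf r=\mf 0$. Hence $\mathcal A$ is Hurwitz, and $\mf S(0)=2\boldsymbol\Pi-\mf I$.

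Both $\mf S(0)$ and $\mf S(\infty)=-\mf I$ have norm one. By continuity and conjugate symmetry, $\sup_{\nu\in\mathbb R}\chi\|\mf S(\ii\nu)\|<1$. Apply Proposition \ref{prop:brl} with output $\chi\mf b$, sum over the $m$ coordinates, and let $V(\mf e)=\mf e^\top\mf P\mf e$. By \eqref{eq:gain},
\[
V(\mf e^+)-V(\mf e)=2\hat{\mf e}^\top\mf P\tilde{\mf e}\le-\varepsilon(\|\hat{\mf e}\|^2+\|\mf a\|^2).
\]
Since $\mf e=\hat{\mf e}-\frac12(\mathcal A\hat{\mf e}+\mathcal B\mf a)$, the right side is at most $-\varepsilon'V(\mf e)$ for some $\varepsilon'\in(0,1)$. Thus $V$ decays geometrically, and Lemma \ref{le:system} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
For $\nu>0$, let $\mf K=\mf L_\tau+\ii\nu\mf B$ and $w=-\frac34\nu^2+\ii\nu h$. Then
\[
\ii\nu(\mf Y(\ii\nu)+h\mf I)=\mf K^2+w\mf I,\qquad\ii\nu(\mf Y(\ii\nu)-h\mf I)=\mf K^2+\bar w\mf I,
\]
so $\mf S(\ii\nu)=-\Phi(\mf K)$. By \eqref{eq:structure}, Lemma \ref{le:key} applies with $t=2/\nu$ and $\rho=\rho_\tau$. If $\rho_\tau=1$, then $\chi\|\mf S(\ii\nu)\|\le\chi<1$. If $\rho_\tau>1$, then $\|\mf S(\ii\nu)\|<C(\rho_\tau)$, and by \eqref{eq:Ck} the hypothesis says that $\chi C(\rho_\tau)\le1$. In both cases Lemma \ref{le:test} applies.
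\end{proof}

\begin{remark}\label{rem:lmi}
The LMI of \cite{mid} is built to give a quadratic form $V$ with $V(\mf e^+)-V(\mf e)\le-u\|\hat{\mf y}\|^2$ and $u>0$, using only $\mf g^\top\hat{\mf y}\ge\mu'\|\hat{\mf y}\|^2$ and $\|\mf g\|\le L'\|\hat{\mf y}\|$. (The constant $\mu N$ printed there should be $\mu$, the strong convexity constant of $f$.) Any such certificate implies the hypothesis of Lemma \ref{le:test}. This is trivial if $\chi=0$. Otherwise, since \eqref{eq:gain} implies both inequalities on $\mf g$, the S-lemma gives $\lambda\ge0$ such that
\[
V(\mf e^+)-V(\mf e)+u\|\hat{\mf y}\|^2\le\lambda(\|\mf a\|^2-\chi^2\|\mf b\|^2)
\]
for all real, and hence all complex, solutions of \eqref{eq:linear}. For $\mf a\ne\mf 0$, the solution with $\tilde{\mf e}=\ii\nu\hat{\mf e}$ has $V(\mf e^+)=V(\mf e)$ and $\hat{\mf y}\neq\mf 0$. Therefore $\chi\|\mf S(\ii\nu)\mf a\|<\|\mf a\|$.
\end{remark}

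\section{Proof of Theorem \ref{th:sharp}}\label{ap:sharp}
With a common step size, $\kappa_\tau=L/\mu$ and $\rho_\tau\le\Delta/\delta$. Since $\kappa^*$ is nonincreasing, Theorem \ref{th:main} shows that a) implies b). Clearly b) implies c).

Suppose that a) fails, and fix any $\tau>0$. By continuity, there is a rational $\sigma$ with $1<\sigma\le\min\{\rho,3+2\sqrt2\}$ and $\kappa>\kappa^*(\sigma)$. Take a complete bipartite graph whose two sides have degrees $\sigma d$ and $d$. Assign the cost $L\theta^2/2$ to the agents of degree $\sigma d$, and $\mu\theta^2/2$ to the others. On vectors that are constant on each side, $z\mf D-\mf A$ acts as $d\mf J$, where
\[
\mf J=\begin{bmatrix}\sigma z&-\sigma\\-1&z\end{bmatrix}.
\]
For $z\ne1$, the sequence $z^k(\mf q,\mf p)$ with $\mf p=\tau d\mf J\mf q/(z-1)$ solves \eqref{eq:mid} exactly when $\mf q\in\mathbb C^2$ is in the kernel of
\begin{equation}\label{eq:quotient}
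\mf J^2+\epsilon(z-1)\mf J+\epsilon^2(z-1)^2\mf I+\frac{z^2-1}{2\tau d^2}\diag(L,\mu),\qquad\epsilon=\frac1{\tau d}.
\end{equation}
Choose $L=2\tau\sigma d^2\sqrt\kappa$ and $\mu=2\tau\sigma d^2/\sqrt\kappa$, so that the problem belongs to $\mathcal P$. The determinant of \eqref{eq:quotient} is then a quartic in $z$ whose coefficients are polynomials in $\epsilon$ and otherwise depend only on $\sigma$ and $\kappa$. At $\epsilon=0$ it equals
\[
\frac{\sigma}{\sqrt\kappa}\,(z^2-1)\Big((\sqrt\kappa+\sigma)^2z^2+\sigma(\sqrt\kappa-1)^2\Big).
\]
Two of its roots have modulus $\sqrt\sigma(\sqrt\kappa-1)/(\sqrt\kappa+\sigma)$. This exceeds one precisely when $\sqrt\kappa(\sqrt\sigma-1)>\sigma+\sqrt\sigma$, that is, when $\kappa>\kappa^*(\sigma)$. A root with $|z|>1$ persists for small $\epsilon$, so MID diverges once $d$ is large. Hence c) fails. The last assertion of the theorem follows by considering all $\rho\ge3+2\sqrt2$. \qed

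\section{Proof of Theorem \ref{th:rule}}\label{ap:rule}
Part a) is Theorem \ref{th:main} with $\rho_\tau=1$. For part b), we write MID as a pair of diffusions with complex weights. Let
\[
\omega=e^{\ii\pi/3},\qquad w(d)=d+\omega/\varphi(d),\qquad\mf M=\diag(w(d_i)).
\]
The argument of $w(d)$ lies in $(0,\pi/3)$ and is a strictly decreasing function of $d\varphi(d)$. If $\re\zeta>0$, the numbers $1$ and $\zeta w(d_i)$ lie in a common open half-plane whose boundary passes through zero. Hence $\mf L+\zeta\mf M$ is invertible, and likewise $\mf L+\zeta\bar{\mf M}$. Given a vertex $x$, let $Z_+(\zeta)$ and $Z_-(\zeta)$ be the $(x,x)$ entries of their respective inverses.

\begin{lemma}\label{le:zero}
If $Z_+-Z_-$ has an isolated zero in $\re\zeta>0$, then MID diverges for some scalar, strongly convex quadratic costs.
\end{lemma}

\begin{proof}
Add $\omega$ or $\bar\omega$ times the second equation of \eqref{eq:mid} to the first, and use $1-\omega=\bar\omega$. With $\mf u=\mf p+\bar\omega\mf q$ and $\mf v=\mf p+\omega\mf q$, this gives the equivalent system
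\[
\mf M\tilde{\mf u}+\mf L\mf u=-\nabla f(\hat{\mf q}),\qquad\bar{\mf M}\tilde{\mf v}+\mf L\mf v=-\nabla f(\hat{\mf q}).
\]
For sequences proportional to $(1+\zeta)^k$, it reduces to $\hat{\mf q}=\mf W(\zeta)\nabla f(\hat{\mf q})$, where
\[
\mf W(\zeta)=\frac{1+\zeta/2}{\omega-\bar\omega}\big((\mf L+\zeta\mf M)^{-1}-(\mf L+\zeta\bar{\mf M})^{-1}\big).
\]
If $\nabla f(\mf q)=\mf H\mf q$, any zero of $\det(\mf I-\mf W(\zeta)\mf H)$ with $\re\zeta>0$ therefore gives a growing solution with $\mf q\ne\mf 0$.

First let $\mf H$ have the single nonzero entry $L_0$ at $(x,x)$. The determinant is then $1-L_0W_{xx}(\zeta)$. By the open mapping theorem, it has an isolated zero in $\re\zeta>0$ when $L_0>0$ is large. By Hurwitz's theorem, a zero persists for $\mf H+\mu\mf I$ with $\mu>0$ small.
\end{proof}

We now construct a graph with such a zero, assuming that $d\varphi(d)$ is not constant.

\emph{Step 1: the graph.} Let $n$ be large. A \emph{block} is one of the following graphs on $2n$ vertices: a connected $d$-regular graph with fixed $d\ge2$, or an $n$-cycle with one leaf attached to each vertex. The weights of a block add up to $nM$, with $M=2w(d)$ or $M=w(1)+w(3)$, respectively. There are two types of block with
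\[
0<\arg M_1<\arg M_2<\pi/3 .
\]
Indeed, if $d\varphi(d)$ is not constant on $d\ge2$, two regular types will do. Otherwise $\arg w(1)\neq\arg w(3)$, and we use the $3$-regular type and the type with leaves. For constant $\varphi$ we use $d=3$ and $d=2$.

Fix $\sigma>0$, and put $\ell_2=\lfloor n^{3/2}\rfloor$ and $\ell_1=\lfloor(\sigma n^2\ell_2^2)^{1/3}\rfloor$. Take a path made of four consecutive segments with $\ell_1$, $n$, $\ell_2$ and $n$ vertices. Attach a block of the first type to each vertex of the second segment, and a block of the second type to each vertex of the fourth. To attach a block, subdivide one of its edges and join the new vertex to the path. This preserves the degrees in the blocks, and all other degrees are at most three.

Let $x$ be the first vertex of the path, and $o$ the first vertex of the second segment. We call the first segment the \emph{tail} and the rest of the graph the \emph{body}. Set $\zeta=t/(n^2\ell_2)$ with $\re t>0$, and let $n\to\infty$.

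\emph{Step 2: the body.} In this step $\mf L$ is the Laplacian of the body, and $\mf M$ is restricted to the body. Let $Z_0$ be the $(o,o)$ entry of $(\mf L+\zeta\mf M)^{-1}$. Let $\mf G$ be the inverse of $\mf L$ with row and column $o$ deleted, padded with zeros. The vector $\mf v=(\mf I+\zeta\mf G\mf M)^{-1}\mf 1$ has $v_o=1$, and $(\mf L+\zeta\mf M)\mf v$ vanishes away from $o$. Summing its entries gives $1/Z_0=\zeta\mf 1^\top\mf M\mf v$, that is,
\begin{equation}\label{eq:series}
\frac{\ell_2}{Z_0}=\sum_{j\ge0}(-1)^jt^{j+1}\,\frac{\mf 1^\top\mf M(\mf G\mf M)^j\mf 1}{n^{2j+2}\,\ell_2^{\,j}},
\end{equation}
provided the Neumann series converges.

The entry $G_{uv}$ is the voltage at $u$ when a unit current flows from $v$ to the grounded vertex $o$. It is at least the number of bridges separating both $u$ and $v$ from $o$, and at most the smaller of their distances to $o$. All entries are therefore $O(\ell_2)$. Counting the blocks with their segments, $G_{uv}=\ell_2+O(n)$ if both vertices belong to the fourth segment, and $G_{uv}=O(n)$ if one belongs to the second. The second and fourth segments have total weights $n^2M_1+O(n)$ and $n^2M_2+O(n)$, while the third has only $o(n^2)$ vertices.

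It follows that the fraction in \eqref{eq:series} tends to $M_1+M_2$ for $j=0$, and to $M_2^{j+1}$ for $j\ge1$. Also, $\mf G\mf M/(n^2\ell_2)$ has bounded absolute row sums, so the series converges uniformly in $n$ for small $|t|$. Hence $\ell_2/Z_0\to tM_1+tM_2/(1+tM_2)$. Equivalently,
\begin{equation}\label{eq:body}
\frac{Z_0}{\ell_2}\to\frac{1+tM_2}{t(M_1+M_2+tM_1M_2)}=\frac1{t(M_1+M_2)}+\frac{M_2^2}{(M_1+M_2)^2}+O(t),
\end{equation}
locally uniformly on $U=\{t:|t|<t_0,\ \re t>0\}$, for some $t_0>0$ independent of $\sigma$.

\emph{Step 3: the tail.} Add the vertices of the tail one at a time, and let $Z_j$ be the diagonal entry of the corresponding inverse at the $j$-th added vertex. Then $Z_{\ell_1}=Z_+$, and the series and parallel laws give
\[
Z_j=\frac{1+Z_{j-1}}{1+\zeta w_j(1+Z_{j-1})}=1+Z_{j-1}-\frac{\zeta w_j(1+Z_{j-1})^2}{1+\zeta w_j(1+Z_{j-1})},
\]
where $w_j=w(2)$, except that $w_{\ell_1}=w(1)$. On compact subsets of $U$ we have
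\[
Z_0=O(\ell_2),\qquad\ell_2=o(\ell_1),\qquad\zeta\ell_1\to0,\qquad\zeta\ell_1^3/\ell_2\to\sigma t .
\]
By induction, $|1+Z_{j-1}|\le2\ell_1$ and $Z_j=j+O(\ell_2)$ for large $n$. Summing the recursion then yields
\begin{equation}\label{eq:tail}
Z_+=Z_0+\ell_1-\tfrac13\sigma t\,w(2)\,\ell_2+o(\ell_2).
\end{equation}

\emph{Step 4: the zero.} Formulas \eqref{eq:body} and \eqref{eq:tail} hold for $Z_-$ with the weights conjugated. Therefore, locally uniformly on $U$,
\[
\frac{t\,(Z_+-Z_-)}{2\ii\,\ell_2}\to F(t):=-\alpha+\beta t-\big(\tfrac13\sigma\im w(2)-E(t)\big)t^2 .
\]
Here $E$ is holomorphic near $0$ and independent of $\sigma$, and
\[
\alpha=-\im\frac1{M_1+M_2}>0,\qquad\beta=\im\frac{M_2^2}{(M_1+M_2)^2}>0 .
\]
The sign of $\beta$ follows from $0<\arg M_2-\arg(M_1+M_2)<\pi/3$.

Put $\epsilon=(\frac13\sigma\im w(2))^{-1/2}$ and $t=\epsilon y$. The equation $F(t)=0$ becomes
\[
y^2=-\alpha+\epsilon\beta y+\epsilon^2y^2E(\epsilon y).
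\]
By the implicit function theorem, it has a solution $y=\ii\sqrt\alpha+\epsilon\beta/2+O(\epsilon^2)$. Thus $F$ has an isolated zero in $U$ when $\sigma$ is large. Fix such a $\sigma$. By Hurwitz's theorem, $Z_+-Z_-$ has an isolated zero with $\re\zeta>0$ for all large $n$, and Lemma \ref{le:zero} completes the proof. \qed

\section{Proof of Corollary \ref{cor:bound}}\label{ap:cor}
For a), formula \eqref{eq:kstar} gives $\sqrt{\kappa^*(\rho)}\ge4/(\rho-1)$ for all $\rho>1$. Since $\rho_\tau-1=2\tau(\Delta-\delta)/(1+2\tau\delta)$, Theorem \ref{th:main} applies.

For b), we may assume $L>\mu$, as otherwise Theorem \ref{th:main} applies. We have $\mf R=\tau\mf L+\tau^2(\mf D^2-\mf A^2)$, so the hypothesis reads $\mf R+\mu'\mf I\succ\mf 0$. The Hermitian part of $\mf Y=\mf Y(\ii\nu)$ is $\mf R$. For $\mf v\neq\mf 0$, take $\hat{\mf y}=\mf v$ and $\mf g=-\mf Y\mf v$ in \eqref{eq:waves}. Then $\mf a=(h\mf I+\mf Y)\mf v$, $\mf b=\mf S(\ii\nu)\mf a$, and
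\[
\frac{\|\mf a\|^2-\chi^2\|\mf b\|^2}{1-\chi^2}=\|(\mf Y+\mu'\mf I)\mf v\|^2+(L'-\mu')\,\mf v^\hh(\mf R+\mu'\mf I)\mf v>0 .
\]
Hence Lemma \ref{le:test} applies.

Finally, $\mf D^2-\mf A^2=\mf D\mf L+\mf L\mf D-\mf L^2$ and $\mf L^2\preceq2\Delta\mf L$. For real $\mf v$, these give $\mf v^\top(\mf D^2-\mf A^2)\mf v\ge2\mf v^\top(\mf D-\Delta\mf I)\mf L\mf v$, and so
\[
\mf v^\top\big(\mf L+\tau(\mf D^2-\mf A^2)\big)\mf v\ge\frac{\|\mf L\mf v\|^2}{2\Delta}-2\tau(\Delta-\delta)\|\mf v\|\|\mf L\mf v\|\ge-2\tau^2\Delta(\Delta-\delta)^2\|\mf v\|^2 .
\]
This proves the last claim of b). \qed

\end{document}
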